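\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\bm}{{\boldsymbol\mu}}
\newcommand{\calh}{{\mathcal H}}
\newcommand{\call}{{\mathcal L}}
\newcommand{\calf}{{\mathcal F}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\spn}{\mathop{\rm span}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{Self-adjoint rectangular multiparameter eigenvalue problems and hyperplane arrangements, with an application to entangled states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear rectangular multiparameter eigenvalue problem (RMEP) with $k$ parameters, coefficients $A_0,\dots,A_k$ of size $(n+k-1)\times n$, and no infinite eigenvalues reduces to $k$ commuting matrices of size $\binom{n+k-1}{k}$. For linearly independent coefficients we show that these matrices are Hermitian exactly when $A_i^*A_j=A_j^*A_i$ for all $i,j$. We call such problems self-adjoint.

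Our main result is a structure theorem, for $k\ge3$ in the real case and $k\ge4$ in the complex case. Suppose that a self-adjoint RMEP has finitely many eigenvalues and that one simple eigenpair satisfies an explicit maximal rank condition, which is possible if and only if $n\ge4k-6$. Then the pencil is a compression of commuting matrices of size only $n+k+1$, which are obtained from this eigenpair by solving linear systems. These matrices define a hyperplane arrangement, and the eigenvalues outside it are the critical points of a logarithmic potential. If the hyperplanes are real and in general position, the eigenvalues are the weighted analytic centers of the bounded cells. The theorem fails for two parameters. We apply the results to entangled states of low rank with positive partial transpose.\\

\noindent{\bf Keywords:} Rectangular multiparameter eigenvalue problem, self-adjoint pencil, commuting dilation, hyperplane arrangement, analytic center, positive partial transpose
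\end{abstract}

\section{Introduction}
A linear \emph{rectangular multiparameter eigenvalue problem} (RMEP), written with homogeneous parameters, is
\begin{equation}\label{rmep}
M(\bl)\,x:=(\lambda_0A_0+\lambda_1A_1+\cdots+\lambda_kA_k)\,x=0,
\end{equation}
where $A_i\in\F^{(n+k-1)\times n}$ and $\F$ is $\R$ or $\C$. A point $\bl\in\PP^k(\C)$ is an \emph{eigenvalue} if \eqref{rmep} has a solution $x\ne0$. It is \emph{infinite} if $\lambda_0=0$ and \emph{simple} if $\dim\ker M(\bl)=1$. We call the problem \emph{regular} if it has finitely many eigenvalues. Their number is then at most
\[
N=\binom{n+k-1}{k},
\]
with equality in the generic case \cite{SS}. After a real change of parameters, a regular problem has no infinite eigenvalues.

RMEPs arise in the Heine--Stieltjes problem \cite{SS} and, in polynomial form, in system identification \cite{VDM}. Hochstenbach, Ko\v sir and Plestenjak \cite{HKP}, building on a compression of Alsubaie \cite{Als}, reduce \eqref{rmep} to a joint system $D_iz=\lambda_iD_0z$ of size $N$. A homotopy method \cite{PV} and a perturbation theory \cite{VDD} have followed.

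For standard multiparameter problems, whose matrices are square, the best understood case is the Hermitian right definite one. There the eigenvalues are real, the eigenvectors are orthogonal in a suitable inner product, and every eigenvalue has a label by which it can be found separately \cite{Atk,Vol}. We know of no counterpart for RMEPs. A rectangular matrix cannot be Hermitian, but the reduction of \cite{HKP} suggests a definition: we ask that the commuting matrices $D_iD_0^{-1}$ be Hermitian. For linearly independent coefficients, Theorem~\ref{spectral} shows that this is equivalent to
\begin{equation}\label{sa}
A_i^*A_j=A_j^*A_i,\qquad i,j=0,\dots,k.
\end{equation}
We call a problem satisfying \eqref{sa} \emph{self-adjoint}. For $k=1$ and invertible $A_1$ this is the Hermitian eigenvalue problem for $A_0A_1^{-1}$.

The main question is which self-adjoint problems exist. Weighted hyperplane arrangements give examples of every size, and our main result, Theorem~\ref{main}, is a converse. Let $k\ge3$ if $\F=\R$ and $k\ge4$ if $\F=\C$. If a regular self-adjoint problem has one simple eigenpair at which a certain $n\times4k$ matrix has its largest possible rank $4k-6$, then $M$ is a compression of commuting matrices of size $n+k+1$.

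No arrangement is assumed here; it is produced by the equations \eqref{sa}. When it is real and in general position, its $N$ bounded cells label the eigenvalues, and each eigenvalue solves a convex optimization problem in $k$ variables. For $n=20$ and $k=4$, the eigenvalue problem that remains has size $25$ instead of $8855$. The rank condition is a real restriction, and we do not classify the problems that violate it.

Several ingredients are known. The reality of the critical points of a positively weighted real arrangement is due to Varchenko \cite{Var}, who also proved the orthogonality of the associated Bethe vectors \cite{Var2}. The pencil in Example~\ref{centers} comes from the presentation of logarithmic forms by Dolgachev and Kapranov \cite{DK}. Our proof of the converse borrows its plan from Thomas \cite{Tho} and Allendoerfer \cite{All}. They used the Bianchi identity and a rank condition to deduce the Codazzi equations of a submanifold from the Gauss equations.

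The closest classification results come from quantum information. The block matrix $[A_i^*A_j]$ is a state with positive partial transpose on $\C^{k+1}\otimes\C^n$. Entangled states of this kind with rank $n+k-1$ were studied numerically in \cite{LMS} and classified for $k+1=n=3$ in \cite{CD1,Sko}. Chen and \DJ okovi\'c \cite{CD2} studied those with finitely many product vectors in the kernel, and constructed such states when one factor has dimension three. We give examples in all dimensions $k+1,n\ge3$ and describe the states that meet the assumptions of Theorem~\ref{main}.

{\bf Outline.} Section~\ref{s:ex} shows the basic idea on two examples. Section~\ref{s:sa} contains the spectral theorem. In Section~\ref{s:dil} we introduce dilations and state the main theorem, which we prove in Section~\ref{s:proof}. Section~\ref{s:two} treats two parameters and Section~\ref{s:ppt} entangled states. Conclusions are in Section~\ref{s:con}.

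{\bf Notation.} The norm $\|\cdot\|$ is the 2-norm, and Hermitian forms are linear in the second argument. Pencils $M$ and $QMZ$, with $Q$ unitary and $Z$ invertible, are \emph{equivalent}. Equivalence and real linear changes of $\bl$ preserve \eqref{sa}. Linear forms in $\bl$ are in \emph{general position} if any $k+1$ of them are independent.

\section{From hyperplane arrangements to RMEPs}\label{s:ex}

\begin{example}\label{vertices}\rm
Let $\ell_1,\dots,\ell_{n+k-1}$ be real linear forms in $\bl$, and let $Z$ be an $(n+k-1)\times n$ matrix with no zero maximal minor. Then
\[
M(\bl)=\diag(\ell_r(\bl))\,Z
\]
is self-adjoint. A nonzero vector $Zx$ can vanish in any $n-1$ positions, but not in more. Hence the eigenvalues are the points where at least $k$ of the forms vanish. In general position these are the $N$ vertices of the arrangement.
\end{example}

\begin{example}\label{centers}\rm
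Take $n+k$ real forms $\ell_r(\bl)=b_r\lambda_0+\sum_{j=1}^ka_{rj}\lambda_j$ which, together with $\lambda_0$, are in general position. Take weights $w_r>0$ and put $s=(\sqrt{w_r})_r$. Let the columns of $Q$ be an orthonormal basis of $s^\perp$. Let the columns of $Z$ be a basis of the solutions of $\sum_rs_ra_{rj}z_r=0$, $j=1,\dots,k$. Define
\[
M(\bl)=Q^T\diag(\ell_r(\bl))\,Z .
\]
For $j\ge1$ the columns of $\diag(a_{rj})Z$ are orthogonal to $s$. So the factor $QQ^T$ can be dropped from $A_i^TA_j$, and \eqref{sa} holds.

With $z=Zx$, equation \eqref{rmep} says that $\ell_r(\bl)z_r=c\,s_r$ for some $c$. Here $c\ne0$, since $z$ has at least $k+1$ nonzero entries and at most $k$ forms vanish at $\bl$. Multiplying by $s_r$ and summing gives $\lambda_0\ne0$, so the problem is regular. Since $z_r=c\,s_r/\ell_r(\bl)$, the eigenvalues are simple, and they are the solutions of $\sum_rw_ra_{rj}/\ell_r(\bl)=0$, $j=1,\dots,k$. In the chart $\lambda_0=1$ these are the critical point equations of
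\[
\Phi(\bl)=\sum_rw_r\log|\ell_r(\bl)|.
\]
The arrangement has $N$ bounded cells. On each of them $\Phi$ has a maximizer, the \emph{weighted analytic center} of the cell. These centers are therefore all the eigenvalues.
\end{example}

\section{Self-adjoint rectangular MEPs}\label{s:sa}
The compressed operator determinants of \cite[Sec.~3.1]{HKP} are the linear maps from ${\rm Sym}^k\C^n$ to $\bigwedge^k\C^{n+k-1}$ given by
\[
D_i\,x^{\otimes k}=(-1)^iA_0x\wedge\cdots\wedge\widehat{A_ix}\wedge\cdots\wedge A_kx,
\]
where the hat marks an omitted factor. The target space has its standard inner product. By \cite[Thm.~2]{HKP}, for generic coefficients $D_0$ is invertible, the matrices $\Gamma_i=D_iD_0^{-1}$, $i=1,\dots,k$, commute, and their joint eigenvalues are the eigenvalues of \eqref{rmep} with $\lambda_0=1$.

The same holds whenever there are no infinite eigenvalues. Indeed, the tuples $(A_1,\dots,A_k)$ with an infinite eigenvalue form an irreducible hypersurface of degree $kN$, defined by the hyperdeterminant of boundary format \cite[Ch.~14, Sec.~3]{GKZ}. The nonzero polynomial $\det D_0$ vanishes there and also has degree $kN$, so it has no other zeros. The remaining statements follow by continuity.

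\begin{theorem}\label{spectral}
Suppose that \eqref{rmep} has no infinite eigenvalues. If it is self-adjoint, then:
\begin{enumerate}
\item[1)] The matrices $\Gamma_i$ are Hermitian, and all eigenvalues are real.
\item[2)] If all eigenvalues are simple, there are exactly $N$ of them. The vectors $A_1x\wedge\cdots\wedge A_kx$ formed from their eigenvectors are an orthogonal basis of $\bigwedge^k\C^{n+k-1}$.
\item[3)] For every $y\ne0$ and every $\bm$ with $\mu_0=1$ there is an eigenvalue $\bl$, $\lambda_0=1$, with
\[
\|\bl-\bm\|\le\|M(\bm)y\|\ \big\|[A_1y\ \cdots\ A_ky]^+\big\|_F .
\]
\end{enumerate}
Conversely, if $A_0,\dots,A_k$ are linearly independent and the $\Gamma_i$ are Hermitian, then the problem is self-adjoint.
\end{theorem}
\begin{proof}
Put $G(x,y)=[x^*A_i^*A_jy]_{i,j=0}^k$. By the Cauchy--Binet formula, the inner product of $D_ix^{\otimes k}$ and $D_jy^{\otimes k}$ is the $(i,j)$ cofactor of $G(x,y)$. Condition \eqref{sa} says that $G$ is symmetric. It thus implies $D_i^*D_0=D_0^*D_i$, which is 1).

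Conversely, if the commuting matrices $\Gamma_i$ are Hermitian, then $D_i^*D_j=D_j^*D_i$, so the cofactor matrix of $G$ is symmetric. For independent $A_i$, the finitely many eigenspaces are proper subspaces, and $G(x,x)$ is invertible for $x$ outside them. Hence $G(x,y)$ is invertible, and therefore symmetric, for a dense set of pairs. This gives \eqref{sa}.

For a real eigenvalue $\bl$ with eigenvector $x$ we have
\begin{equation}\label{orth}
(A_jx)^*M(\bl)=(M(\bl)x)^*A_j=0 .
\end{equation}
The vectors $A_1x,\dots,A_kx$ are independent, as there is no infinite eigenvalue. If $\bl$ is simple, the Jacobian $[M(\bl)\ A_1x\ \cdots\ A_kx]$ thus has rank $n+k-1$. B\'ezout's theorem on $\PP^k\times\PP^{n-1}$ now gives the count in 2). Orthogonality follows from 1), since $D_0x^{\otimes k}$ is a joint eigenvector of the $\Gamma_i$.

For 3), put $z=D_0y^{\otimes k}$, and let $K$ be the Gram matrix of $A_1y,\dots,A_ky$. The vector $(\mu_i-\Gamma_i)z$ arises from $A_1y\wedge\cdots\wedge A_ky$ by replacing $A_iy$ with $M(\bm)y$. Therefore
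\[
\|(\mu_i-\Gamma_i)z\|^2\le\|M(\bm)y\|^2\,(K^{-1})_{ii}\,\|z\|^2 .
\]
Sum over $i$ and expand $z$ in an orthonormal basis of joint eigenvectors.
\end{proof}

In the language of states, the count in 2) is close to results in \cite{CD2}.

\section{Commuting dilations}\label{s:dil}
Put $m=n+k+1$. Let $\calh$ be an $m$-dimensional space over $\F$ with a Hermitian form $[\cdot,\cdot]$ of signature $(m-1,1)$. Let $Y_0,\dots,Y_k$ be commuting operators that are self-adjoint for this form, and assume that $Y(\bl)=\sum\lambda_iY_i$ is invertible for some $\bl$. Let $u\in\calh$ satisfy $[u,u]=0$, with $Y_0u,\dots,Y_ku$ independent. Define
\begin{equation}\label{dil}
V=\{Y_0u,\dots,Y_ku\}^\perp,\qquad W=u^\perp/\F u,\qquad A_i:V\to W,\quad A_ix=Y_ix+\F u .
\end{equation}
Then $\dim V=n$, $\dim W=n+k-1$, and the form is positive definite on $W$. The inner product of $A_ix$ and $A_jy$ equals $[x,Y_iY_jy]$, so the pencil is self-adjoint.

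We say that $M$ \emph{has a dilation} if it is equivalent to a pencil \eqref{dil}. Example~\ref{centers} has the dilation $Y(\bl)=\diag(\ell_1,\dots,\ell_{m-1},\lambda_0)$, $u=(s,\|s\|)$, with the standard Lorentz form. The next theorem shows that every dilation is close to this one.

\begin{theorem}\label{potential}
Let $k\ge2$, and let $M$ be regular and have a dilation. Then there are real linear forms $\ell_1,\dots,\ell_p$ and weights $w_r>0$ such that the eigenvalues with $\det Y(\bl)\ne0$ are the real critical points of a function $\Phi$ of one of two types.
\begin{enumerate}
\item[a)] $\det Y=\ell_1\cdots\ell_p\,\ell_\infty^{\,m-p}$ with $\ell_\infty$ real and $p<m$. In the chart $\ell_\infty=1$,
\[
\Phi=\textstyle\sum_rw_r\log|\ell_r|+\varphi,
\]
where $\varphi$ is a concave polynomial of degree at most two. Every open cell of the arrangement in this chart contains at most one eigenvalue. Every bounded cell contains exactly one, the maximizer of $\Phi$.
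\item[b)] $\det Y=\ell_1\cdots\ell_{m-2}\,\ell_*\bar\ell_*$ with $\ell_*$ not real, and locally
\[
\Phi=\textstyle\sum_rw_r\log|\ell_r|+{\rm Re}(c\log\ell_*),\qquad c\in\C .
\]
\end{enumerate}
If the $m$ factors of $\det Y$ are in general position, no eigenvalue satisfies $\det Y(\bl)=0$. In case a), $M$ is then equivalent to Example~\ref{centers} after a real change of parameters.
\end{theorem}
\begin{proof}
Extend the scalars to $\C$ and split $\calh$ into the joint generalized eigenspaces $\calh_\ell$, on which $Y(\bl)-\ell(\bl)I$ is nilpotent. We have $\calh_\ell\perp\calh_{\ell'}$ unless $\ell'=\bar\ell$. So $\calh$ is an orthogonal sum of blocks $\calh_\ell$ with $\ell$ real and blocks $\calh_\ell\oplus\calh_{\bar\ell}$. Exactly one block $\calh_0$ is not positive definite. A block of the second kind has split signature, so it can only be $\calh_0$, and then it has dimension two.

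On a positive block $Y(\bl)=\ell(\bl)I$. A nonzero vector in this block that is orthogonal to $u$ would lie in $V$ and be an eigenvector for all $\bl$ with $\ell(\bl)=0$, against regularity. Hence each positive block is a line, and the component $u_r$ of $u$ in it has $w_r:=[u_r,u_r]>0$. Let $u_0$ be the component of $u$ in $\calh_0$.

All eigenvalues are real by Theorem~\ref{spectral}. A real $\bl$ with $\det Y(\bl)\ne0$ is an eigenvalue exactly when $Y(\bl)^{-1}u\in V$, that is, when
\[
[u,Y_iY(\bl)^{-1}u]=0,\qquad i=0,\dots,k.
\]
These expressions are the partial derivatives of $[u,\log Y(\bl)\,u]$, which is homogeneous of degree zero because $[u,u]=0$. Up to constants, the positive blocks contribute $\sum w_r\log|\ell_r|$ to this function, and a complex pair contributes ${\rm Re}(c\log\ell_*)$.

Now suppose that $Y(\bl)=\ell_\infty(\bl)I+J$ on $\calh_0$, with $J=J(\bl)$ nilpotent. If $J\ne0$, take $v\ne0$ in the range of its last nonzero power. Then $v$ is isotropic and the range of $J$ lies in $v^\perp$, where the form is positive semidefinite. On the definite space $v^\perp/\C v$, the operator $J$ induces a nilpotent self-adjoint map, hence zero. Thus $J^3=0$. In the chart $\ell_\infty=1$, the block contributes
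\[
\varphi(\bl)=[u_0,J(\bl)u_0]-\tfrac12[J(\bl)u_0,J(\bl)u_0],
\]
which is concave. So $\Phi$ is concave on each cell, and its critical points there form a convex set, which is finite by regularity. On a bounded cell, $\Phi$ tends to $-\infty$ at the boundary and has a maximizer.

Finally, assume general position. The $Y_i$ then have a common eigenbasis. Since $[u_0,u_0]=-\sum w_r<0$, no coordinate of $u$ in this basis is zero, and no basis vector is orthogonal to $u$. Suppose that $Y(\bl)$ is singular and $Y(\bl)x=cu$ with $x\in V$. Then $c=0$, so $x$ has at most $k$ nonzero coordinates. The identity $[u,Y(\bm)x]=0$ in $\bm$ is a linear relation among at most $k$ factors, which forces $x=0$. In case a), scaling the basis vectors gives the dilation of Example~\ref{centers}.
\end{proof}

We turn to the converse. Let $k\ge3$, and let $\bl$ be a simple eigenvalue of a regular self-adjoint problem, with eigenvector $x$. We call the eigenpair \emph{nondegenerate} if there are $\bm_1,\dots,\bm_4\in\R^{k+1}$ such that
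\begin{equation}\label{nondeg}
\dim\spn\{A_j^*M(\bm_a)\,x:\ j=0,\dots,k,\ a=1,\dots,4\}=4k-6 .
\end{equation}
The map $(\bm,\bm')\mapsto M(\bm')^*M(\bm)x$ is symmetric and vanishes for $\bm=\bl$. Hence $4k-6$ is the largest possible value, and one index $j$ may be omitted. For $k=3,4$ and a finite eigenvalue, \eqref{nondeg} says that the vectors $A_i^*A_jx$, $1\le i\le j\le k$, are independent.

\begin{theorem}\label{main}
Let $k\ge3$ if $\F=\R$, and $k\ge4$ if $\F=\C$. Every regular self-adjoint RMEP with a nondegenerate eigenpair has a dilation. In particular, Theorem~\ref{potential} applies to it.
\end{theorem}

Condition \eqref{nondeg} needs $n\ge4k-6$. It fails in Example~\ref{vertices}, where in general position the dimension is at most $k$. There is no other restriction on the size.

\begin{lemma}\label{exist}
For all $k\ge3$ and $n\ge4k-6$ there are problems in Example~\ref{centers} with a nondegenerate eigenpair.
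\end{lemma}
\begin{proof}
Choose generic points $p_1,\dots,p_m\in\R^k$ with $p_m$ in the interior of the convex hull of the others. There are $w_1,\dots,w_{m-1}>0>w_m$ with $\sum w_r=0$ and $\sum w_rp_r=0$. Take $[y,z]=\sum w_ry_rz_r$, $u=(1,\dots,1)$, $Y_0=I$, and $Y_i=\diag((p_r)_i)$. Up to scaling and a change of parameters this is Example~\ref{centers}, and $u$ is an eigenvector for $(1,0,\dots,0)$.

A linear combination of the functionals $y\mapsto[Y_iY_ju,y]$ vanishes on $V$ exactly when the corresponding quadratic form agrees with an affine function at all $p_r$. Consider the $4k-6$ quadratic monomials that involve one of the first $\min(4,k)$ variables, and the $k+1$ monomials of lower degree. They are independent on $m\ge5k-5$ generic points. This gives \eqref{nondeg}.
\end{proof}

\section{Construction of the dilation}\label{s:proof}
We first use the eigenpair to turn \eqref{sa} into a formula for the commutators of $k$ Hermitian matrices. We then border these matrices by $k+2$ rows and columns. The Jacobi identity will show that the new entries can be chosen so that all commutators vanish.

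\subsection{Normal form}\label{s:nf}
Change the parameters so that the given eigenvalue is $(1,0,\dots,0)$, and let $x\in\F^n$ be its eigenvector. The vectors $q_i=A_ix$, $i=1,\dots,k$, are independent, since otherwise there would be a line of eigenvalues. Their Gram matrix is real by \eqref{sa}, so a further real change makes them orthonormal. By \eqref{orth}, their orthogonal complement is the range of $A_0$.

Choose a complement $V'$ of $\F x$ in $\F^n$. From now on, indices run from $1$ to $k$. We can write
\begin{equation}\label{nf}
A_iy=\sum_s\alpha_{is}(y)\,q_s+A_0B_iy,\qquad \alpha_{is}(y)=x^*A_s^*A_iy,
\end{equation}
with $B_i:\F^n\to V'$ and $B_ix=0$. The matrix $\alpha(y)$ is symmetric, and $\alpha(x)=I$. The form $\langle z,y\rangle=z^*A_0^*A_0y$ is positive definite on $V'$. Condition \eqref{sa} says that $\langle B_iz,y\rangle=\langle z,B_iy\rangle$ and
\begin{equation}\label{gauss}
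\langle z,(B_iB_j-B_jB_i)y\rangle=\sum_s\big(\overline{\alpha_{js}(z)}\,\alpha_{is}(y)-\overline{\alpha_{is}(z)}\,\alpha_{js}(y)\big).
\end{equation}

If \eqref{nondeg} holds for one quadruple, it holds for a generic one. After a generic rotation of $(\lambda_1,\dots,\lambda_k)$ we therefore have the following property.
\begin{enumerate}
\item[(T)] For every index set $I$ with $|I|\le4$, the functionals $\alpha_{is}$, indexed by the unordered pairs $\{i,s\}$ that meet $I$, are linearly independent.
\end{enumerate}
In other words, any four rows of $\alpha(y)$ take all values that symmetry allows.

We use the exterior algebra of $\F^k$, with basis $e_1,\dots,e_k$, and put $\alpha_s(y)=\sum_i\alpha_{is}(y)e_i$. A skew family $\omega_{ij}$ is identified with the 2-form $\omega=\sum_{i<j}\omega_{ij}e_i\wedge e_j$. The coefficient of $e_i\wedge e_j\wedge e_l$ in $\omega\wedge v$ is then the cyclic sum of $\omega_{ij}v_l$. Property (T) lets us replace $\alpha(y)$ with $\sigma\sigma^T$ in identities that involve at most four rows at a time. In particular:
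\begin{enumerate}
\item[(P)] If $\omega_1,\dots,\omega_k$ are constant forms of degree at most three and $\sum_s\omega_s\wedge\alpha_s(y)=0$ for all $y$, then $(\sum_s\sigma_s\omega_s)\wedge\sigma=0$ for all $\sigma\in\R^k$.
\end{enumerate}

Define 2-forms $\gamma_s(y)$ with coefficients
\[
\gamma_{ij}^s(y)=\alpha_{is}(B_jy)-\alpha_{js}(B_iy).
\]
Insert \eqref{gauss} into the Jacobi identity for $B_i,B_j,B_l$, and collect the coefficients of $\alpha_{is}(y)$ and $\overline{\alpha_{is}(z)}$. This gives the first of the identities
\begin{equation}\label{jac}
\sum_s\Big(\overline{\gamma_s(z)}\wedge\alpha_s(y)+\overline{\alpha_s(z)}\wedge\gamma_s(y)\Big)=0,\qquad
\sum_se_s\wedge\gamma_s(y)=0 .
\end{equation}
The second follows from the symmetry of $\alpha$.

\subsection{Two lemmas}
\begin{lemma}\label{division}
Let $\omega$ be a $p$-form whose coefficients are polynomials in $\sigma,\rho\in\R^k$.
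\begin{enumerate}
\item[a)] If $p<k$ and $\sigma\wedge\omega=0$, then $\omega=\sigma\wedge\xi$ for a polynomial form $\xi$.
\item[b)] If $p+2\le k$, $\omega$ is linear in $\rho$, and $\sigma\wedge\rho\wedge\omega=0$, then $\omega=\sigma\wedge\xi(\sigma,\rho)+\rho\wedge\eta(\sigma)$ for polynomial forms $\xi,\eta$.
\end{enumerate}
If $\omega$ is bihomogeneous, $\xi$ and $\eta$ can be chosen so as well.
\end{lemma}
\begin{proof}
Part a) is the exactness of the Koszul complex. For b), apply a) in the variable $\rho$ to get $\sigma\wedge\omega=\rho\wedge\zeta(\sigma)$. Then $\rho\wedge\sigma\wedge\zeta=0$ for all $\rho$. As $p+1<k$, it follows that $\sigma\wedge\zeta=0$, so $\zeta=-\sigma\wedge\eta$ for some $\eta$. Now $\sigma\wedge(\omega-\rho\wedge\eta)=0$, and a) applies again.
\end{proof}

The next lemma is the key step. It plays the role of the Codazzi equations.

\begin{lemma}\label{codazzi}
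There are real numbers $C_{ist}$, symmetric in all three indices, and linear functionals $h_i$ such that, with $C_{st}=\sum_iC_{ist}e_i$ and $h=\sum_ih_ie_i$,
\begin{equation}\label{cod}
\gamma_s(y)+\sum_tC_{st}\wedge\alpha_t(y)+e_s\wedge h(y)=0\qquad\text{for all $s$ and $y$.}
\end{equation}
\end{lemma}
\begin{proof}
Subtracting $e_s\wedge h(y)$ from $\gamma_s(y)$ preserves \eqref{jac}, for any $h$.

\emph{Step 1.} We claim that after such a subtraction $\gamma_s(y)=g_s(\alpha(y))$, where the $g_s$ are linear maps on symmetric matrices, and that \eqref{jac} holds with arbitrary symmetric matrices in place of $\alpha(y)$ and $\alpha(z)$.

If $k\le4$, then $\alpha$ is surjective by (T). For $y\in\ker\alpha$, the first identity in \eqref{jac} gives $\sigma\wedge\sum_s\sigma_s\gamma_s(y)=0$ for all $\sigma$. By Lemma~\ref{division}a), $\gamma_s(y)=e_s\wedge h(y)$ on $\ker\alpha$. Extend $h$ linearly to $\F^n$ and subtract.

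Let $k\ge5$. Let $\calf$ be the space of linear forms in symbols $a_{is}=a_{si}$, and let $\calf_I$ be spanned by the $a_{is}$ with $i\in I$. For $|I|\le4$, the substitution $a_{is}\mapsto\alpha_{is}$ maps $\calf_I$ bijectively onto a space $\call_I$ of functionals.

Take distinct $i,j,l$ and a vector $y$ annihilated by $\call_{ijl}$. The $(i,j,l)$ component of the first identity in \eqref{jac} becomes
\[
\sum_s\Big(\overline{\alpha_{is}(z)}\,\gamma_{jl}^s(y)+\overline{\alpha_{js}(z)}\,\gamma_{li}^s(y)+\overline{\alpha_{ls}(z)}\,\gamma_{ij}^s(y)\Big)=0 .
\]
By (T) we may compare the coefficients of $\alpha_{ls}$, $s\notin\{i,j\}$, and of $\alpha_{il}$. We obtain
\begin{equation}\label{local}
\gamma_{ij}^s\in\call_{ijl}\quad(s\ne i,j),\qquad \gamma_{ij}^i-\gamma_{lj}^l\in\call_{ijl}.
\end{equation}
Again by (T), $\call_{ijl}\cap\call_{ijl'}=\call_{ij}+\F\alpha_{ll'}$. There are at least three choices of $l$, so $\gamma_{ij}^s\in\call_{ij}$ for $s\ne i,j$.

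Now fix $j$, and let $d_{il}\in\calf_{ijl}$ be the preimage of $\gamma_{ij}^i-\gamma_{lj}^l$. Property (T) gives $d_{il}+d_{lr}+d_{ri}=0$, so $d_{il}=d_i-d_l$ for some $d_i\in\calf$. If $j\notin\{s,t\}$, the coefficient of $a_{st}$ in $d_i$ is the same for all $i\notin\{j,s,t\}$. Subtracting these common terms from all the $d_i$, we may assume $d_i\in\calf_{ij}$. The difference between $\gamma_{ij}^i$ and the image of $d_i$ does not depend on $i$; call it $h_j$.

After subtracting $e_s\wedge h$, we have $\gamma_{ij}^s\in\call_{ij}$ for all $s$. The preimages in $\calf_{ij}$ define $g_s$. Each component of \eqref{jac} now involves only three rows of $\alpha$, so the claim follows from (T).

\emph{Step 2.} Put $g(\sigma,\rho)=\sum_s\rho_sg_s(\sigma\sigma^T)$ for $\sigma,\rho\in\R^k$. Step~1 gives
\begin{equation}\label{formal}
\rho\wedge g(\sigma,\rho)+\sigma\wedge\overline{g(\rho,\sigma)}=0,\qquad\sum_se_s\wedge g(\sigma,e_s)=0 .
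\end{equation}
We claim that
\begin{equation}\label{split}
g(\sigma,\rho)=\sigma\wedge\xi(\sigma,\rho)+\rho\wedge\eta(\sigma),
\end{equation}
with $\xi$ bilinear and $\eta$ quadratic. For $k\ge4$, wedge the first equation in \eqref{formal} with $\sigma$ and use Lemma~\ref{division}b).

For $k=3$ the field is real. The 3-form $\rho\wedge g(\sigma,\rho)$ has a single coefficient, which is biquadratic and changes sign when $\sigma$ and $\rho$ are exchanged. It vanishes for parallel vectors, so it lies in the prime ideal generated by the coordinates of $\rho\wedge\sigma$. Thus $\rho\wedge g=\rho\wedge\sigma\wedge\xi$, and Lemma~\ref{division}a) gives \eqref{split}.

\emph{Step 3.} We may add to $\xi$ any term $a(\rho)\sigma+b(\sigma)\rho$ with $a,b$ linear, at the cost of changing $\eta$. By \eqref{formal},
\[
\rho\wedge\sigma\wedge\big(\xi(\sigma,\rho)-\overline{\xi(\rho,\sigma)}\big)=0 .
\]
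Lemma~\ref{division}b) with $p=1$ shows that the difference in parentheses is such a term. Subtracting half of it, we may assume $\xi(\sigma,\rho)=\overline{\xi(\rho,\sigma)}$.

The second equation in \eqref{formal} reads $\sigma\wedge\sum_se_s\wedge\xi(\sigma,e_s)=0$. Hence $\sum_se_s\wedge\xi(\sigma,e_s)=b\wedge\sigma$ for some $b\in\F^k$. Subtract $(b^T\rho)\sigma+(\bar b^T\sigma)\rho$ from $\xi$. This keeps the previous normalization and makes the sum zero.

The coefficients $C_{tsi}=\xi(e_t,e_s)_i$ now satisfy $C_{tsi}=C_{tis}=\overline{C_{sti}}$. Their real parts are fully symmetric. Their imaginary parts are skew in the first two indices and symmetric in the last two, and therefore vanish. Since the matrices $\sigma\sigma^T$ span all symmetric matrices, \eqref{split} gives \eqref{cod}.
\end{proof}

\subsection{The commuting matrices}
\begin{proof}[Proof of Theorem~\ref{main}]
Let
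\[
\calh=\spn\{u,u'\}\oplus\spn\{q_1,\dots,q_k\}\oplus V'
\]
be an orthogonal sum. The last two summands keep their inner products, and $[u,u]=[u',u']=0$, $[u,u']=1$. The signature is $(n+k,1)$. We identify $u$ with $x$, and thus $V=\F u\oplus V'$ with $\F^n$.

Let $v_{ij},\hat h_i\in V'$ represent the functionals $\alpha_{ij},h_i$ on $V'$. For a symmetric matrix $S\in\F^{k\times k}$ and a vector $\tau\in\R^k$, both to be chosen, put $Y_0=I$ and
\begin{equation}\label{Y}
\begin{aligned}
Y_iu&=q_i,\\
Y_iy&=\textstyle\sum_s\alpha_{is}(y)q_s+B_iy+h_i(y)u\qquad(y\in V'),\\
Y_iq_j&=\textstyle\delta_{ij}u'+\sum_sC_{ijs}q_s+v_{ij}+S_{ij}u,\\
Y_iu'&=\textstyle\sum_s\overline{S_{is}}\,q_s+\hat h_i+\tau_iu .
\end{aligned}
\end{equation}
These operators are self-adjoint, and by \eqref{nf} the compression \eqref{dil} gives back $M$. It remains to make the skew-adjoint operators $Z_{ij}=Y_iY_j-Y_jY_i$ vanish. For every choice of $S$ and $\tau$ they satisfy
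\begin{equation}\label{jacY}
\sum_{{\rm cyclic}\ (i,j,l)}(Z_{ij}Y_l-Y_lZ_{ij})=0 .
\end{equation}

We have $Z_{ij}u=0$, because $Y_iq_j$ is symmetric in $i,j$. Let $y\in V'$. The $u'$ component of $Z_{ij}y$ vanishes by the symmetry of $\alpha$, the $V'$ component by \eqref{gauss}, and the $q_s$ component by \eqref{cod}. So $Z_{ij}V\subset\F u$. Skew-adjointness then gives $Z_{ij}q_s\perp V$, and we can write
\[
Z_{ij}y=\theta_{ij}(y)\,u\quad(y\in V),\qquad Z_{ij}q_s=\sum_rR_{ij}^{rs}\,q_r+\kappa_{ij}^s\,u .
\]
We regard $\theta(y)$, $R^{rs}$ and $\kappa^s$ as 2-forms. Note that $R^{sr}=-\overline{R^{rs}}$.

\emph{Choice of $S$.} Apply \eqref{jacY} to $y\in V$ and take the $q_r$ component:
\begin{equation}\label{bianchi}
\sum_sR^{rs}\wedge\alpha_s(y)=e_r\wedge\theta(y).
\end{equation}
We claim that there is a matrix $T$, with columns $T_s$, such that
\begin{equation}\label{R}
R^{rs}=e_r\wedge T_s+\overline{T_r}\wedge e_s .
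\end{equation}
If $k=3$ and $\F=\R$, the right-hand side is an injective linear function of $T$. Its values lie in the nine-dimensional space of tensors that are skew in both pairs of indices, so it attains all of them.

If $k\ge4$, multiply \eqref{bianchi} by $\rho_r$, sum over $r$, and wedge with $\rho$. The right-hand side disappears. By (P), the form $R(\rho,\sigma)=\sum\rho_r\sigma_sR^{rs}$ satisfies $\sigma\wedge\rho\wedge R(\rho,\sigma)=0$. Lemma~\ref{division}b) gives
\[
R(\rho,\sigma)=\rho\wedge T'\sigma+T''\rho\wedge\sigma .
\]
Averaging this with the equal form $-\overline{R(\sigma,\rho)}$ gives \eqref{R} with $T=\frac12(T'+\overline{T''})$.

For $y=u$, equation \eqref{bianchi} now says $e_r\wedge\sum_sT_s\wedge e_s=0$ for all $r$. As $k\ge3$, the matrix $T$ is symmetric. From
\[
R_{ij}^{rs}=[Y_iq_r,Y_jq_s]-[Y_jq_r,Y_iq_s]
\]
we see that $S$ enters $R^{rs}$ only through the term $e_r\wedge S_s+\overline{S_r}\wedge e_s$. Replacing $S$ with $S-T$ therefore makes $R=0$. Then \eqref{bianchi} gives $\theta=0$, so $Z_{ij}V=0$.

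\emph{Choice of $\tau$.} Applying \eqref{jacY} to $y\in V$ once more, we get $\sum_s\kappa^s\wedge\alpha_s(y)=0$. By (P) and Lemma~\ref{division}a), $\kappa^s=t\wedge e_s$ for some $t\in\F^k$. Skew-adjointness gives
\[
Z_{ij}u'=-\sum_r\overline{\kappa_{ij}^r}\,q_r+\omega_{ij}u
\]
for a 2-form $\omega$. Apply \eqref{jacY} to $q_s$. The $q_r$ component gives $\overline{\kappa^r}\wedge e_s+\kappa^s\wedge e_r=0$. Thus $(t-\bar t\,)\wedge e_r\wedge e_s=0$ for all $r,s$, and $t$ is real.

The vector $\tau$ does not affect $\theta$ or $R$, and it enters $\kappa^s$ through the term $\tau\wedge e_s$. Replacing $\tau$ with $\tau-t$ makes $\kappa=0$. Now \eqref{jacY}, applied to $q_s$, reduces to $\omega\wedge e_s=0$ for all $s$. Hence $\omega=0$, and all the $Z_{ij}$ vanish.
\end{proof}

The proof gives the following method. Any solution may be used in each of its linear systems.

\medskip\hrule\smallskip
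\noindent{\bf Algorithm 1: Eigenvalues of a self-adjoint RMEP}
\smallskip\hrule\smallskip
\noindent{\bf Input:} a problem as in Theorem~\ref{main} and one nondegenerate eigenpair\\
{\bf Output:} the potential $\Phi$ and, in the case of Step 4, all $N$ eigenvalues
\begin{enumerate}\itemsep=-1mm
\item[1:] Compute the normal form \eqref{nf}.
\item[2:] Solve \eqref{cod} for $C$ and $h$, then $R=0$ for $S$, then $\kappa=0$ for $\tau$. These systems are linear over $\R$.
\item[3:] Compute the joint spectral decomposition of the matrices \eqref{Y}, of size $n+k+1$, and form $\Phi$ as in Theorem~\ref{potential}.
\item[4:] If the factors of $\det Y$ are real and in general position, maximize the concave function $\Phi$ on each bounded cell.
\end{enumerate}
\hrule\medskip

All matrices in Steps 1--3 have size polynomial in $n$ and $k$, while $N$ can be exponential. The cells in Step~4 are independent of each other, so one may treat only those of interest. We state the method in exact arithmetic and have not studied its behavior under rounding.

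\section{Two parameters}\label{s:two}
The Jacobi identity needs three matrices. For $k=2$ the conclusion of Theorem~\ref{main} is false.

\begin{theorem}\label{two}
For every sufficiently large $n$ there is a real regular self-adjoint RMEP with $k=2$ that has no dilation. It can be chosen to have a simple eigenvalue whose eigenvector $x$ makes $A_1^TA_1x$, $A_1^TA_2x$, $A_2^TA_2x$ linearly independent.
\end{theorem}
\begin{proof}
For $a,b\in\R^{n-1}$ and real symmetric $B_1,B_2$, consider
\[
M(\bl)=\begin{bmatrix}\lambda_1&\lambda_1a^T+\lambda_2b^T\\ \lambda_2&\lambda_1b^T\\ 0&\lambda_0I+\lambda_1B_1+\lambda_2B_2\end{bmatrix}.
\]
This pencil is self-adjoint exactly when $B_1B_2-B_2B_1=ba^T-ab^T$, an equation known from Barth's description of vector bundles on the plane \cite{Bar}. To solve it, take $B_1=\diag(d_r)$ with distinct $d_r$. Choose $a$, $b$ and the diagonal of $B_2$ freely, and put
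\[
(B_2)_{rs}=\frac{b_ra_s-a_rb_s}{d_r-d_s},\qquad r\ne s .
\]
This family has $4(n-1)$ parameters.

For $b=0$ and generic remaining data we get a regular instance of Example~\ref{vertices}, so a generic member is regular. The eigenvalue $(1,0,0)$ is simple, and the three vectors in the theorem are independent when $a$ and $b$ are. An equivalence between two members fixes $x$ up to sign. It induces an orthogonal map of $\R^n/\R x$ that intertwines the matrices $B_1,B_2$ and matches $(a,b)$ up to sign. Since the $d_r$ are distinct, this map is a signed permutation. So each equivalence class contains only finitely many members.

We now count the regular problems with a dilation, using the blocks from the proof of Theorem~\ref{potential}. Scaling the form $\ell_r$ of a positive block gives an equivalent pencil. Each positive block therefore contributes three parameters: a line and a weight.

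The block $\calh_0$ has bounded dimension. This is clear in case b). In case a), each coefficient of $J(\bl)$ is self-adjoint and nilpotent. If it is nonzero, it maps a hyperplane $v^\perp$ into a line, so its rank is at most two. The common kernel of the three coefficients meets $u^\perp$ only in zero, by regularity. Hence $\dim\calh_0\le7$.

The problems with a dilation are thus covered, up to equivalence, by semialgebraic families with $3n+O(1)$ parameters. For large $n$ this is less than $4(n-1)$.
\end{proof}

\section{Entangled states}\label{s:ppt}
An unnormalized \emph{state} on $\C^{k+1}\otimes\C^n$ is a nonzero positive semidefinite block matrix $\varrho=[\varrho_{ij}]_{i,j=0}^k$. Its \emph{partial transpose} is $\varrho^\Gamma=[\varrho_{ji}]$. The state is \emph{entangled} if it is not a sum of product states. This is the case whenever its range contains no nonzero product vector \cite{Hor}.

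A state of rank $n+k-1$ factors as $\varrho_{ij}=A_i^*A_j$, with $A_i$ of the size in \eqref{rmep}. The product vectors $\bl\otimes x$ in its kernel are the eigenpairs, and $\varrho=\varrho^\Gamma$ is condition \eqref{sa}. We count product vectors up to scaling.

\begin{theorem}\label{ppt}
\begin{enumerate}
\item[1)] For all $k\ge2$ and $n\ge3$ there is a real entangled state $\varrho=\varrho^\Gamma$ of rank $n+k-1$ with exactly $N$ product vectors in its kernel and none in its range.
\item[2)] Let $\varrho=\varrho^\Gamma$ be a state of rank $n+k-1$ with finitely many product vectors in its kernel, one of which satisfies \eqref{nondeg}. Let $k\ge4$, or let $k=3$ and $\varrho$ be real. Then there is a dilation such that $x^*\varrho_{ij}y=[x,Y_iY_jy]$ for $x,y\in V\cong\C^n$. If the $Y_i$ are diagonalizable with real eigenvalues, $\varrho$ is a sum of at most $n+k$ pure product states minus at most one pure product state.
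\end{enumerate}
\end{theorem}
\begin{proof}
Part 2) is Theorem~\ref{main}, followed by an expansion of $[\cdot,\cdot]$ in an orthogonal eigenbasis.

For 1) we may assume $n\ge k+1$, since for real states the assertion is symmetric in the two factors. Take Example~\ref{centers} with a generic arrangement. It has $N$ simple eigenvalues, and \eqref{orth} shows that $\varrho$ has rank $n+k-1$.

Put $\ell_m=\lambda_0$ and $w_m=-\sum_{r<m}w_r$. Let $\Lambda\subset\C^m$ consist of the vectors $(\ell_r(\bl))_r$. A nonzero element of $\Lambda$ has at most $k$ zero entries. After scaling the coordinates, $V$ is the orthogonal complement of $\Lambda$ for the pairing $\sum w_ry_rz_r$. The range of $\varrho$ consists of the bilinear forms
\[
(f,x)\mapsto\sum_rw_rc_rf_rx_r\quad\text{on }\Lambda\times V,\qquad\text{where }\sum_rw_rc_r=0 .
\]
Suppose that such a form has rank one. Then $c$ is not constant, and $\Lambda_0=\{f\in\Lambda:cf\in\Lambda\}$ has dimension $k$, where products are entrywise.

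Suppose first that $(c-t)f=0$ for a scalar $t$ and a nonzero $f\in\Lambda_0$. Then $c-t$ has at most $k$ nonzero entries. Every vector in $(c-t)\Lambda_0\subset\Lambda$ has at least $m-k>k$ zeros, and so is zero. Thus $\Lambda_0$ vanishes on the support of $c-t$, which by general position has at most one element. Since $\sum w_r(c_r-t)=0$, the vector $c$ is constant, a contradiction.

Hence the pencil $f\mapsto(c-t)f$ from $\Lambda_0$ to $\Lambda$ has full rank for all $t$, including $t=\infty$. Its Kronecker form is a single block, so $\Lambda$ has a basis $f,cf,\dots,c^kf$. Allowing for the scaling of $f$ and for M\"obius transformations of $c$, such spaces depend on at most $2m-4$ parameters. This is less than the dimension $(k+1)n$ of the Grassmannian, because $(k-1)(n-2)>0$. A generic $\Lambda$ is therefore not of this form.
\end{proof}

The last argument is in the spirit of the Torelli theorem of \cite{DK}. Positive semidefinite forms built from linearly dependent points with one negative weight, as in 1), are used in \cite{BSV} to separate nonnegative polynomials from sums of squares. Part 2) shows that, under its assumptions, this construction and its complex and confluent variants are the only ones.

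\section{Conclusions}\label{s:con}
We have identified when the commuting matrices of a linear RMEP with independent coefficients are Hermitian, and have derived real eigenvalues, orthogonality, and a residual bound. Our main result shows that a regular self-adjoint problem with one nondegenerate eigenpair, and with $k\ge3$ (real) or $k\ge4$ (complex), is governed by commuting matrices of size $n+k+1$. Table~\ref{tab} summarizes the cases.

\begin{table}[htb]\centering\small
\caption{Regular self-adjoint RMEPs with matrices of size $(n+k-1)\times n$.}\label{tab}
\medskip
\begin{tabular}{lll}\hline
Parameters&Further assumption&Result\\\hline
any $k$&none&real eigenvalues (Thm.~\ref{spectral})\\
$k=2$&$n$ large&a dilation need not exist (Thm.~\ref{two})\\
$k=3$, real&\eqref{nondeg}, so $n\ge6$&dilation of size $n+4$ (Thm.~\ref{main})\\
$k\ge4$&\eqref{nondeg}, so $n\ge4k-6$&dilation of size $n+k+1$ (Thm.~\ref{main})\\\hline
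\end{tabular}
\end{table}

The classification is not complete. It leaves open the complex case with three parameters and the problems with no nondegenerate eigenpair, which include all those with $n<4k-6$.

\end{document}
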